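\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\title{Identifying Randomized Keys of Distortion-free Watermarks\\ in Large Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distortion-free watermark of Kuditipudi et al.\ based on inverse transform sampling selects each token using a secret number and a secret permutation of the vocabulary. Reynolds et al.\ showed that the outputs of one fixed key determine it up to a reversal. The full scheme, however, shifts its key sequence at random for every response, so an observer sees only a mixture of keys. We solve the identifiability problem for arbitrary key distributions. Two of them give the same outputs if and only if certain order marginals differ by polynomials of explicit degrees. These degrees are sharp, and the equivalence is stable under error. As a consequence, a random key table is almost surely identifiable, and a shared permutation is identifiable exactly when the secret number is not uniformly distributed. We also give finite-query versions for an attacker who chooses the next-token distributions. With $N$ tokens in the vocabulary, recovering a key to precision $\eps$ takes $(1+o(1))(N+\log_N(1/\eps))$ queries, where the earlier attack used $O(N\log N)$ for the permutation alone. With long responses, random shifts leave this cost per key unchanged to first order. With one-token responses and bounded supports, the cost for $n$ keys is $n^2N$ up to logarithmic factors.
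\end{abstract}

\section{Introduction}
Text written by large language models (LLMs) is increasingly hard to tell from text written by people, and watermarking is a leading proposal for tracing its origin \cite{kgw,kth,cgz}. The provider correlates its sampling with a secret key, and a detector holding the key tests for that correlation. The attribution can be trusted only while the key is secret, since anyone who learns it can \emph{spoof} the provider. It is therefore important to know exactly what the outputs reveal.

Reynolds et al.\ \cite{source} studied this question for the inverse transform sampling (ITS) watermark of Kuditipudi et al.\ \cite{kth}. An ITS key consists of a number $\xi$ and a permutation $\pi$. Their main theorem says that if two keys select the same token for almost every next-token distribution, then the keys are equal or are related by the reversal $(\xi,\pi)\mapsto(1-\xi,\rev\pi)$. They also recover $\pi$ with $O(N\log N)$ pairwise queries, where $N$ is the vocabulary size.

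Both results require that the same key answer every query. In the scheme of \cite{kth}, each response starts at a hidden random position in a sequence of $n$ keys, and each key may have its own permutation. Randomizing the key can destroy identifiability: if $\xi$ is uniform, every permutation gives the same output law. This raises two questions. Which information survives randomization, and how many queries does it take to extract?

\paragraph{Overview of Paper.} We answer the first question completely, by expanding the output probabilities into finite differences of one-variable marginals and then inverting the expansion. For the second we give algorithms and lower bounds. Our contributions are as follows.
\begin{itemize}
\item We characterize when two \emph{arbitrary} key distributions have the same outputs, with two-sided stability bounds (Theorem~\ref{thm:main}). This gives necessary and sufficient conditions for identifying a finite key table (Corollary~\ref{cor:table}) and a shared permutation (Corollary~\ref{cor:shared}). The theorem of \cite{source} is the case of two point masses.
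\item For a fixed key, we determine the number of queries needed for recovery, including the leading constant (Theorem~\ref{thm:single}).
\item With hidden shifts and independent permutations, we determine the cost of recovery to first order for long responses (Theorem~\ref{thm:long}), and up to logarithmic factors for one-token responses with bounded support (Theorem~\ref{thm:short}).
\end{itemize}

\section{Related Work}
\paragraph{LLM Watermark.} The watermark of \cite{kgw} changes the token distribution, whereas that of \cite{kth} preserves it on average over the key. Kuditipudi et al.\ introduced random shifts to diversify responses. They noted that the outputs look unwatermarked until a key element is reused. We study what can be learned after that point.

\paragraph{LLM Watermark Stealing.} Watermarks have been detected, imitated or stolen by querying \cite{jovanovic,pang,gloaguen}, by distillation \cite{gu}, and recently from published text alone \cite{liuwu}. The closest work is \cite{source}, from which we take the selection function, the reversal symmetry and the use of merge sort. An earlier version of that paper \cite{sourcev1} treats unknown shifts in a binary model by integer programming and evaluates the method empirically. We know of no earlier identifiability theorem or tight recovery bound for randomly shifted ITS keys.

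\paragraph{Random Orders and Ridge Functions.} Our marginals are the choice probabilities of a random utility model, refined by the value of $\xi$. M\"obius inversion of choice probabilities, and its reading as a flow, are classical \cite{falmagne,fiorini}. Fishburn \cite{fishburn} showed that the flow need not determine the distribution of orders, and Turansick \cite{turansick} characterized when it does. The crossing condition in Corollary~\ref{cor:table} is a form of Turansick's condition; our contribution there is the reduction from watermark outputs to flows. Sums of ridge functions are known to determine their summands up to polynomials \cite{buhmann,pinkus}. We use the differencing idea behind that fact, and obtain exact degrees and stability for ITS. Finally, Johnson and M\'esz\'aros \cite{johnson} sort with $O(N\log N)$ queries for a fixed order statistic of sets of fixed size. Their first stage repeatedly deletes the returned element, as our Algorithm~\ref{alg:single} does.

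\section{Preliminary}
Let $\cV$ be a vocabulary of size $N\ge3$, and let $\Delta(D)$ denote the distributions supported in $D\subseteq\cV$. For a vector $x$ indexed by tokens, write $x(A)=\sum_{u\in A}x_u$. A permutation $\pi$ lists the tokens as $\pi(1),\dots,\pi(N)$, and $\rev\pi$ is the reversed list. Let $A_\pi(v)$ be the set of tokens that precede $v$ in $\pi$.

\subsection{Watermark Generation and Interaction Protocol}
A \emph{key} is a pair $\kappa=(\xi,\pi)$ with $\xi\in(0,1)$. Its \emph{reversal} is $R\kappa=(1-\xi,\rev\pi)$. Given $p\in\Delta(\cV)$, the key selects the first token whose cumulative probability reaches $\xi$:
\begin{equation}\label{eq:S}
S(p,\kappa)=v\iff p(A_\pi(v))<\xi\le p(A_\pi(v))+p_v .
\end{equation}
The statement in \cite{source} also allows $\xi\in\{0,1\}$, but these values must be excluded. For example, $\xi=0$ always selects $\pi(1)$ and reveals nothing else.

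The \emph{shifted protocol} of \cite{kth}, with key length $n$ and response length $m$, runs as follows.
\begin{enumerate}
\item \textbf{Key Generation}: The provider draws independent uniform keys $(\kappa_i)_{i\in\mathbb Z_n}$, once and for all.
\item \textbf{Hidden Shift}: For each response, it draws a fresh uniform $\tau\in\mathbb Z_n$.
\item \textbf{Text Generation}: For $j=1,\dots,m$, it outputs $S(p_j,\kappa_{\tau+j})$, where $p_j$ is the current next-token distribution.
\end{enumerate}

\subsection{Key Distributions}
Suppose the key is drawn afresh from a probability distribution $\mu$. The output law is
\[
F_\mu(p,v)=\mu\{\kappa:S(p,\kappa)=v\}.
\]
For instance, the first token in the shifted protocol has $\mu=\frac1n\sum_i\delta_{\kappa_i}$. For $2\le k\le N$, we measure the difference visible on $k$ tokens by
\[
d_k(\mu,\nu)=\max_{|D|=k}\ \operatorname*{ess\,sup}_{p\in\Delta(D)}\ \max_v|F_\mu(p,v)-F_\nu(p,v)|,
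\]
where each $\Delta(D)$ carries its own Lebesgue measure. Thus $d_N(\mu,\nu)=0$ means that the outputs agree in law for almost every $p$.

To factor out reversal, let $R\mu$ be the image of $\mu$ under $R$ and put $\bar\mu=(\mu+R\mu)/2$. We call $\mu$ \emph{identifiable} if every key distribution $\nu$ with $d_N(\mu,\nu)=0$ satisfies $\bar\nu=\bar\mu$. For $v\in\cV$ and nonempty $U\subseteq\cV\setminus\{v\}$, define the \emph{order marginal}
\[
H^\mu_{U,v}(t)=\bar\mu\{(\xi,\pi):\xi\le t,\ U\subseteq A_\pi(v)\},\qquad 0\le t<1 .
\]

\subsection{Attacker Model}
\paragraph{Attacker's Objective.} Let $0<\eps\le1/2$. An estimate \emph{$\eps$-recovers} a key if, after a possible reversal, its permutation is exact and its number is within $\eps$. It $\eps$-recovers a key sequence if it does so for every key, after one cyclic relabelling of the positions.

\paragraph{Attacker's Capabilities.} The theorem of \cite{source} treats the next-token distribution as a free variable, and so do we. A \emph{query} specifies $p$, possibly as a function of all earlier tokens, and returns one token. This includes dependence on earlier tokens of the same response. The model idealizes prompting, and it allows more than the two-token prompts in the experiments of \cite{source}. The attacker sees neither the shifts nor a detector.

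\section{Methodology: Identifying Randomized Keys}
\paragraph{Threat Models.} We consider three settings.
\begin{enumerate}
\item \textbf{Arbitrary key distribution:} the attacker knows the output law, exactly or approximately.
\item \textbf{Fixed key:} the attacker makes finitely many queries to one unknown key.
\item \textbf{Hidden shift:} the attacker makes finitely many queries to the shifted protocol.
\end{enumerate}

\subsection{Arbitrary key distribution}
For a bounded function $f$ on $[0,1)$, let $E_r(f)$ be its distance in the supremum norm from the polynomials of degree less than $r$. Set
\[
e_k(\mu,\nu)=\max_{1\le|U|\le k-1,\ v\notin U}E_{|U|}\bigl(H^\mu_{U,v}-H^\nu_{U,v}\bigr).
\]
Our main result says that the outputs reveal exactly the order marginals modulo these polynomials. Proofs for this subsection are in Appendix~\ref{app:id}.

\begin{theorem}\label{thm:main}
For all key distributions $\mu,\nu$ and all $2\le k\le N$,
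\[
\frac{e_k(\mu,\nu)}{3\cdot2^{k-2}}\ \le\ d_k(\mu,\nu)\ \le\ 2\cdot3^{k-1}\,e_k(\mu,\nu).
\]
In particular, $F_\mu(p,\cdot)=F_\nu(p,\cdot)$ for almost every $p\in\Delta(\cV)$ if and only if every difference $H^\mu_{U,v}-H^\nu_{U,v}$ is a polynomial of degree less than $|U|$.
\end{theorem}

The constants depend only on the support size $k$. They do not depend on the vocabulary, the number of keys, or any separation between keys. Taking $\nu$ uniform also classifies the distortion-free key distributions: $F_\mu(p,\cdot)=p$ almost everywhere if and only if each $H^\mu_{U,v}(t)-t/(|U|+1)$ is a polynomial of degree less than $|U|$.

For $|U|=1$ the polynomial is zero, because order marginals vanish at $t=0$. Every other degree bound is attained.

\begin{proposition}\label{prop:sharp}
For each $2\le r\le N-1$ there are $\mu,\nu$ with $d_N(\mu,\nu)=0$ such that $H^\mu_{U,v}-H^\nu_{U,v}$ has degree exactly $r-1$ for some $U,v$ with $|U|=r$.
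\end{proposition}

A provider stores finitely many keys, and then only a combinatorial obstruction remains. Say that two permutations \emph{cross} if some set $A$ is an initial segment of both, they order $A$ differently, and they also order $\cV\setminus A$ differently.

\begin{corollary}\label{cor:table}
A finitely supported $\mu$ is identifiable if and only if $\bar\mu$ has no two atoms $(t,\pi)$ and $(t,\pi')$ such that $\pi$ and $\pi'$ cross.
\end{corollary}

A permutation never crosses its reverse. So a single key is identifiable among all key distributions, which contains the theorem of \cite{source}. The same holds for every finite table with a shared permutation. In the shifted protocol, the $2n$ numbers $\xi_i,1-\xi_i$ are almost surely distinct. Hence the law of the first token determines all $n$ keys, up to their order and individual reversals.

For a shared permutation, we can allow any distribution of $\xi$ and determine the tolerable error up to an absolute constant. For a distribution $\lambda$ on $(0,1)$ with CDF $G$, let $\rho(\lambda)=\sup_{0\le t\le1}|G(t)-t|$.

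\begin{corollary}\label{cor:shared}
Let $\mu=\lambda\otimes\delta_\pi$ and $\nu=\lambda'\otimes\delta_{\pi'}$, where $\lambda,\lambda'$ have CDFs $G,G'$. If $d_3(\mu,\nu)<\rho(\lambda)/9$, then, after possibly replacing $\nu$ by $R\nu$,
\[
\pi'=\pi\qquad\text{and}\qquad\sup_t|G(t)-G'(t)|\le d_3(\mu,\nu).
\]
Conversely, if $\lambda'$ is uniform, then $d_N(\mu,\nu)\le2\rho(\lambda)$ for every $\pi'$.
\end{corollary}

Thus three-token distributions determine a shared permutation up to reversal unless $\xi$ is exactly uniform. Any $\lambda$ supported on $n$ points has $\rho(\lambda)\ge1/(2n)$, since its CDF has a jump of at least $1/n$.

\subsection{Fixed key}
A uniform query on $q$ tokens returns the token of rank $\lceil\xi q\rceil$ among them. One binary search finds these ranks for all $q$ at once. After that, each query places one token. Algorithm~\ref{alg:single} gives the details, and Appendix~\ref{app:single} the analysis. Define
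\[
Q_+=N+\log_N(1/\eps)+2\log_2N,\qquad Q_-=N+\log_N(1/\eps)-\frac{N}{\ln N}-2 .
\]
As $N\to\infty$, we have $Q_+/Q_-\to1$ uniformly in $\eps$.

\begin{algorithm}[ht]
\caption{Recover a Fixed Key}\label{alg:single}
\DontPrintSemicolon
Fix tokens $a\ne b$. Let $X$ be the set of $x\in[0,1]$ for which the query $x\delta_a+(1-x)\delta_b$ returns $a$.\;
By binary search, find which fractions $j/q$ with $1\le j<q\le N$ lie in $X$.\;
Set $j_q\gets\min\{j:j/q\in X\}$ for $2\le q\le N$, and set $W\gets\cV$.\;
\For{$q=N,\dots,2$}{Query the uniform distribution on $W$, and remove the answer $y_q$ from $W$.\;}
Starting from the remaining token, build $\widehat\pi$ by inserting $y_q$ at position $j_q$ for $q=2,\dots,N$.\;
Set $I\gets[0,1]$.\;
\While{$I$ is longer than $\eps$}{Query the distribution whose first $N-1$ cumulative sums along $\widehat\pi$ cut $I$ into $N$ equal parts.\;
If the answer is $\widehat\pi(j)$, replace $I$ by the closure of its $j$-th part.\;}
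\Return the midpoint of $I$, and $\widehat\pi$.\;
\end{algorithm}

\begin{theorem}\label{thm:single}
Algorithm~\ref{alg:single} $\eps$-recovers every key with at most $Q_+$ queries. Any randomized attacker that $\eps$-recovers a uniform key with probability at least $2/3$ needs at least $Q_-$ queries.
\end{theorem}

\subsection{Hidden shift}
In a long response, the first few tokens can be spent on recognizing the shift. The other tokens then advance separate copies of Algorithm~\ref{alg:single}. Proofs for this subsection are in Appendix~\ref{app:shift}.

\begin{theorem}\label{thm:long}
Let $0<\delta<1/3$, $\ell=\lceil\log_N(n^2/\delta)\rceil$ and $\Lambda=\ln(n/\delta)$, and suppose that $2\ell\le m\le n$. In the shifted protocol, an attacker can $\eps$-recover the key sequence with probability at least $1-3\delta$ from at most
\[
\frac{m}{m-\ell}\;n\Bigl[\bigl(\sqrt{Q_+}+\sqrt{2\Lambda}\bigr)^2+\Lambda\Bigr]+2m
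\]
tokens. Success probability $2/3$ requires at least $nQ_-$ tokens, even if the shifts are revealed.
\end{theorem}

Take $\delta=1/9$ and let $N\to\infty$ with $\log n=o(N)$ and $\ell=o(m)$. Then both bounds equal $(1+o(1))\,n\,(N+\log_N(1/\eps))$, so hiding the shift gives no protection to first order. For scale, $N=50{,}000$ and $n=256$ give $\ell=2$.

When responses have one token, this approach is unavailable. The order of the keys is then invisible, so we ask only for the unordered table.

\begin{theorem}\label{thm:short}
Consider the shifted protocol with $m=1$ and success probability at least $2/3$.
\begin{enumerate}
\item[(i)] All $n$ keys can be $\eps$-recovered, as an unordered list, with $O\bigl(n^2(N\log N+\log^2(n/\eps))\bigr)$ queries, each supported on at most three tokens.
\item[(ii)] If each query is supported on at most $s$ tokens, then at least $n^2\lfloor N/2\rfloor/(36\min\{s,n\})$ queries are needed, even to recover only the unordered list of permutations up to reversals.
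\end{enumerate}
\end{theorem}

\section{Conclusion and Future Work}
We have determined what the output law of an ITS watermark reveals about an arbitrarily randomized key. The only losses are reversal, the ambiguity of a flow on initial segments, and polynomial terms, and the last two almost surely vanish for a random key table. Our recovery bounds assume exact control of the next-token distribution, and we have not tested the attacks on deployed models. Open problems include (i) tight query bounds when that control is approximate, (ii) the logarithmic gap in Theorem~\ref{thm:short} and the true rate for unbounded supports, and (iii) the best dependence on $k$ in Theorem~\ref{thm:main}.

\appendix
\section{Identifiability of Randomized Keys}\label{app:id}
For $v\in\cV$, let $\mathcal X_v$ be the set of nonnegative vectors indexed by $\cV\setminus\{v\}$ whose sum is less than $1$. Define
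\[
L^\mu_v(x)=\bar\mu\{\xi\le x(A_\pi(v))\},\qquad x\in\mathcal X_v .
\]
The first lemma removes the exceptional null sets. In particular, it lets us use distributions with zero entries.

\begin{lemma}\label{lem:L}
We have $d_k(\mu,\nu)=2\sup|L^\mu_v(x)-L^\nu_v(x)|$, where the supremum is over $v\in\cV$ and $x\in\mathcal X_v$ with $|\supp x|\le k-1$. Also, $d_k(\mu,R\mu)=d_k(\mu,\bar\mu)=0$.
\end{lemma}
\begin{proof}
Fix $D$ of size $k$ and $p\in\Delta(D)$. Tokens outside $D$ are never selected, so let $v\in D$. By \eqref{eq:S}, $v$ is not selected exactly when $\xi\le p(A_\pi(v))$ or $1-\xi<p(A_{\rev\pi}(v))$. These events are disjoint, so
\[
1-F_\mu(p,v)=\mu\{\xi\le p(A_\pi(v))\}+(R\mu)\{\xi<p(A_\pi(v))\}.
\]
Let $x$ be $p$ with coordinate $v$ deleted. The right side equals $2L_v^\mu(x)$ unless $p(A)$ is an atom of the $\xi$-marginal of $R\mu$ for some nonempty $A\subseteq D\setminus\{v\}$. The exceptions lie on countably many hyperplanes of $\Delta(D)$, so they form a null set. The same holds for $\nu$.

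The function $L_v^\mu-L_v^\nu$ is continuous under limits taken from above in every coordinate. Every $x\in\mathcal X_v$ supported in $D\setminus\{v\}$ is such a limit of points that are supported in $D\setminus\{v\}$ and avoid any given null set. Hence the essential supremum equals the supremum. The last claim holds because $L^\mu_v$ depends only on $\bar\mu$.
\end{proof}

For a function $f$ on $[0,1)$, define the mixed and ordinary differences
\[
\partial^U_xf=\sum_{B\subseteq U}(-1)^{|U\setminus B|}f(x(B)),\qquad
\partial_h^rf(t)=\sum_{j=0}^r(-1)^{r-j}\binom rj f(t+jh).
\]
Let $x|_B$ denote $x$ with the coordinates outside $B$ set to zero.

\begin{lemma}\label{lem:mobius}
For $x\in\mathcal X_v$ and nonempty $U\subseteq\cV\setminus\{v\}$,
\begin{align}
\partial^U_xH^\mu_{U,v}&=\sum_{B\subseteq U}(-1)^{|U\setminus B|}L^\mu_v(x|_B),\label{eq:inv}\\
L^\mu_v(x)&=\sum_{\emptyset\ne U'\subseteq\supp x}\partial^{U'}_xH^\mu_{U',v}.\label{eq:exp}
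\end{align}
\end{lemma}
\begin{proof}
Fix a key, put $A=A_\pi(v)$, and consider
\[
\sum_{B\subseteq U}(-1)^{|U\setminus B|}\mathbf 1\{\xi\le x(B\cap A)\}.
\]
If some $u\in U$ lies outside $A$, the terms cancel in pairs that differ in $u$. If $U\subseteq A$, then $B\cap A=B$ in every term. Integrating against $\bar\mu$ gives \eqref{eq:inv}. Since $L^\mu_v(0)=0$, M\"obius inversion gives \eqref{eq:exp}.
\end{proof}

We use Whitney's inequality with the constant of \cite{whitney}: for every $r\ge1$ and every continuous $f$ on $[0,1]$, some polynomial $P$ of degree less than $r$ satisfies
\[
\max_{[0,1]}|f-P|\le3\sup\{|\partial_h^rf(t)|:0\le t\le t+rh\le1\}.
\]

\begin{lemma}\label{lem:whitney}
Let $f$ be a difference of bounded, nondecreasing, right-continuous functions on $[0,1)$. If $|\partial_h^rf(t)|\le\omega$ whenever $0\le t\le t+rh<1$, then $E_r(f)\le3\omega$.
\end{lemma}
\begin{proof}
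For $0<\theta<1$, put $f_\theta(t)=\theta^{-1}\int_0^\theta f((1-\theta)t+y)\,dy$. This function is continuous on $[0,1]$, and its $r$-th differences are bounded by $\omega$. So $|f_\theta-P_\theta|\le3\omega$ for some polynomial $P_\theta$ of degree less than $r$. The $P_\theta$ are uniformly bounded, so along some sequence $\theta\to0$ they converge to a polynomial $P$ of degree less than $r$. Then $|f-P|\le3\omega$ at every continuity point of $f$. Such points are dense, and right-continuity extends the bound to $[0,1)$.
\end{proof}

These three lemmas yield the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $f_{U,v}=H^\mu_{U,v}-H^\nu_{U,v}$. The functional $\partial^U_x$ applies $|U|$ first differences and evaluates at $0$. It therefore annihilates polynomials of degree less than $|U|$, and so $|\partial^U_xf_{U,v}|\le2^{|U|}E_{|U|}(f_{U,v})$. By Lemma~\ref{lem:L} and \eqref{eq:exp},
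\[
d_k\le2\sum_{r=1}^{k-1}\binom{k-1}{r}2^re_k\le2\cdot3^{k-1}e_k .
\]

For the other bound, fix $U,v$ with $|U|=r\le k-1$, a token $u\in U$, and $t,h\ge0$ with $t+rh<1$. Let $x,x'\in\mathcal X_v$ vanish outside $U$ and equal $h$ on $U\setminus\{u\}$, with $x_u=t+h$ and $x'_u=t$. Then
\[
\partial_h^rf_{U,v}(t)=\partial^U_xf_{U,v}-\partial^U_{x'}f_{U,v}.
\]
Expand the right side by \eqref{eq:inv}. The terms with $u\notin B$ cancel. What remains is a signed sum of $2^r$ values of $L_v^\mu-L_v^\nu$, each at most $d_k/2$ in absolute value by Lemma~\ref{lem:L}. Lemma~\ref{lem:whitney} now gives $E_r(f_{U,v})\le3\cdot2^{r-1}d_k\le3\cdot2^{k-2}d_k$.

The final assertion is the case $k=N$, because the polynomials of degree less than $r$ form a closed subspace.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose $D=\{a_1,\dots,a_{r+1}\}\subseteq\cV$. Form the iterated commutators $w_1=a_1$ and $w_j=w_{j-1}a_j-a_jw_{j-1}$, where multiplication is concatenation. Then $w=w_{r+1}$ is a signed sum of orderings of $D$, with three properties.
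\begin{itemize}
\item Deleting any one letter from all its words gives zero, since a commutator with the empty word vanishes.
\item Reversing its words multiplies it by $(-1)^r$, since reversal changes the sign of each commutator.
\item Exactly one of its words ends in $a_2$, namely $a_{r+1}\cdots a_3a_1a_2$.
\end{itemize}
Append the tokens outside $D$ in a fixed order, so that $w$ becomes a signed measure on permutations with total mass zero. Let $\mu$ be uniform, and put
\[
\nu=\mu+c\,(\xi-\tfrac12)^{r-2}d\xi\otimes w .
\]
For small $c>0$, this is a probability distribution.

Each $H^\nu_{U,v}-H^\mu_{U,v}$ is a constant multiple of $\int_0^t(y-\frac12)^{r-2}dy$, which has degree $r-1$. By the first property, the multiple is zero unless $D\subseteq U\cup\{v\}$, and that inclusion forces $|U|\ge r$. Theorem~\ref{thm:main} gives $d_N(\mu,\nu)=0$. By the second property, the perturbation is invariant under $R$ once permutations are restricted to $D$. By the third, the multiple is $\pm c$ for $v=a_2$ and $U=D\setminus\{a_2\}$.
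\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
\emph{Crossing prevents identification.} Let $(t,\alpha\beta)$ and $(t,\alpha'\beta')$ be atoms of $\bar\mu$, where $\alpha\ne\alpha'$ order $A$ and $\beta\ne\beta'$ order $\cV\setminus A$. For small $c>0$, set
\[
\nu=\bar\mu+c\bigl(\delta_{(t,\alpha\beta')}+\delta_{(t,\alpha'\beta)}-\delta_{(t,\alpha\beta)}-\delta_{(t,\alpha'\beta')}\bigr).
\]
This exchange preserves the law of $(\xi,A_\pi(v))$ for each $v$, so $d_N(\mu,\nu)=0$. The four permutations are distinct, and none of their reverses has $A$ as an initial segment. Hence $\bar\nu-\bar\mu$ has mass $-c/2$ at $(t,\alpha\beta)$.

\emph{The outputs determine a flow.} Now suppose that $d_N(\mu,\nu)=0$. By Theorem~\ref{thm:main}, the order marginals with $|U|=1$ agree. For $a\ne b$, the sum $H^\mu_{\{a\},b}+H^\mu_{\{b\},a}$ is the CDF of $\xi$ under $\bar\mu$. So $\bar\nu$ has the same finitely supported $\xi$-marginal as $\bar\mu$. Every difference of order marginals is now both a step function and a polynomial, and it vanishes at $0$. It is therefore zero. Taking jumps at $t$ and applying M\"obius inversion in $U$, with the $\xi$-marginal as the case $U=\emptyset$, gives
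\begin{equation}\label{eq:flow}
\bar\mu\{\xi=t,\ A_\pi(v)=A\}=\bar\nu\{\xi=t,\ A_\pi(v)=A\}\qquad\text{for all }t,A,v.
\end{equation}
Regard a permutation as the path of its initial segments from $\emptyset$ to $\cV$. Then \eqref{eq:flow} says that, for each $t$, both measures put the same weight on each edge $(A,A\cup\{v\})$.

\emph{Without crossings, the flow determines the paths.} This step is the criterion of \cite{turansick}, which we prove for completeness. Fix an atom $t$ of the $\xi$-marginal, and let $\Pi$ be the set of paths $\pi$ with $\bar\mu\{(t,\pi)\}>0$. Two paths of $\Pi$ through a common vertex agree before it or agree after it.

First, any path $\gamma$ made of edges of paths in $\Pi$ belongs to $\Pi$. Indeed, suppose $\gamma$ agrees with $\pi\in\Pi$ up to $A$, and its next edge lies on $\pi'\in\Pi$. If $\pi,\pi'$ agree before $A$, then $\gamma$ agrees with $\pi'$ one step further. Otherwise they agree after $A$, and $\gamma$ agrees with $\pi$ one step further. Induction proves the claim. By \eqref{eq:flow}, $\bar\nu$ charges only paths in $\Pi$ at level $t$.

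Second, each $\pi\in\Pi$ has an edge on no other path of $\Pi$. This is clear if $|\Pi|=1$. Otherwise, let $A$ be the first vertex of $\pi$ that some $\pi'\in\Pi$ enters by a different edge. It exists because all paths end at $\cV$. Suppose $\pi''\in\Pi$ shares the edge of $\pi$ into $A$. By the choice of $A$, it agrees with $\pi$ before $A$. Both $\pi$ and $\pi''$ then differ from $\pi'$ before $A$, so both agree with $\pi'$ after $A$. Thus $\pi''=\pi$. Applying \eqref{eq:flow} to this edge gives $\bar\nu\{(t,\pi)\}=\bar\mu\{(t,\pi)\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shared}]
Put $\eta=d_3(\mu,\nu)$ and $\rho=\rho(\lambda)$. Let $\widetilde G,\widetilde G'$ be the CDFs of $1-\xi$ under $\lambda,\lambda'$. Then
\[
2L_v^\mu(x)=G\bigl(x(A_\pi(v))\bigr)+\widetilde G\bigl(x(A_{\rev\pi}(v))\bigr),
\]
and similarly for $\nu$. Apply Lemma~\ref{lem:L} to a pair of tokens, taking each in turn as $v$. If $\pi,\pi'$ order the pair alike, we get $|G-G'|\le\eta$ and $|\widetilde G-\widetilde G'|\le\eta$. If they order it oppositely, we get $|G-\widetilde G'|\le\eta$ and $|\widetilde G-G'|\le\eta$. This proves the first claim when $\pi'\in\{\pi,\rev\pi\}$.

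Suppose instead that $\pi'\notin\{\pi,\rev\pi\}$. Both kinds of pair occur, so all four inequalities hold. The middle tokens of all triples determine an order up to reversal: its endpoints are the tokens never in the middle, and the triples containing one endpoint order the rest. So some triple has a token $v$ that is in the middle for $\pi'$ but not for $\pi$. Give its other two tokens masses $y,z\ge0$ with $y+z<1$. Lemma~\ref{lem:L} shows that $|G_*(y+z)-G'(y)-\widetilde G'(z)|\le\eta$, for a fixed $G_*\in\{G,\widetilde G\}$. Therefore $g(t)=G_*(t)-t$ satisfies
\[
|g(y+z)-g(y)-g(z)|\le3\eta,\qquad \sup_{[0,1)}|g|=\rho,\qquad\lim_{t\uparrow1}g(t)=0 .
\]
We finish with the doubling argument of Hyers \cite{hyers}. Taking $y=z$ gives $|g|\le(\rho+3\eta)/2$ on $[0,\frac12)$. For $y\ge\frac12$, letting $z\uparrow1-y$ gives $|g(y)|\le(\rho+3\eta)/2+3\eta$. Hence $\rho\le9\eta$, contrary to the hypothesis.

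For the converse, a uniform $\lambda'$ gives $F_\nu(p,v)=p_v$, while $F_\mu(p,v)$ is an increment of $G$ over an interval of length $p_v$.
\end{proof}

\section{Appendix: Recovering a Fixed Key}\label{app:single}
We begin with a counting bound that serves for both Theorem~\ref{thm:single} and Theorem~\ref{thm:long}.

\begin{lemma}\label{lem:count}
An attacker that $\eps$-recovers a sequence of $n$ independent uniform keys with probability at least $2/3$ from $T$ tokens has $T\ge nQ_-$, even if it sees the shifts.
\end{lemma}
\begin{proof}
Condition on the shifts and the attacker's coins, which are independent of the keys. There are at most $N^T$ transcripts, and hence at most $N^T$ possible estimates. Allowing for rotations and reversals, a fixed estimate is correct with probability at most $n(4\eps/N!)^n$. So $N^Tn(4\eps/N!)^n\ge2/3$. Since $3n/2\le2^n$, we get $T\ge n\log_N(N!/(8\eps))$. Now use $N!\ge(N/e)^N$ and $\log_N8<2$.
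\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
The lower bound is Lemma~\ref{lem:count} with $n=1$. For the upper bound, let $(\xi^\circ,\pi^\circ)$ be whichever of $\kappa$ and $R\kappa$ places $a$ before $b$. By \eqref{eq:S}, the set $X$ in Algorithm~\ref{alg:single} is $[\xi^\circ,1]$ in the first case and $(\xi^\circ,1]$ in the second. In both cases, every query returns the first token of $\pi^\circ$ whose cumulative probability lies in $X$. This description includes ties.

The binary search is therefore valid. It uses at most $\lceil\log_2(\binom N2+1)\rceil\le2\log_2N$ queries, and it determines every $j_q$ because $1\in X$. The token $y_q$ has rank $j_q$ under $\pi^\circ$ among the $q$ tokens present when it is returned. By induction on $q$, the insertions rebuild $\pi^\circ$. This stage uses $N-1$ queries. Each query in the last stage keeps $\xi^\circ\in I$ and divides the length of $I$ by $N$, so that stage uses $\lceil\log_N(1/\eps)\rceil$ queries. The total is at most $Q_+$.
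\end{proof}

\section{Appendix: Recovery under Hidden Shifts}\label{app:shift}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
The lower bound is Lemma~\ref{lem:count}. For the attack, let $z_i$ be the token that $\kappa_i$ selects from the uniform distribution on $\cV$. The $z_i$ are independent and uniform. Call $(z_{\tau+1},\dots,z_{\tau+\ell})$ the \emph{fingerprint} of $\tau$.

\emph{Fingerprints are distinct.} For $d\ne0$, the fingerprints of $\tau$ and $\tau+d$ coincide when $z_i=z_{i+d}$ for all $i$ in a cyclic interval $J$ of length $\ell\le n/2$. The edges $\{i,i+d\}$ with $i\in J$ can contain a cycle or a repeated edge only if $J$ contains a whole coset of $\langle d\rangle$. This is impossible, since the complement of $J$ has at least $n/2\ge\gcd(d,n)$ consecutive elements. So the edges form a forest, and the collision probability is $N^{-\ell}$. All fingerprints are therefore distinct except with probability at most $n^2N^{-\ell}\le\delta$.

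\emph{Ordering the fingerprints.} Put $\theta=(m-\ell)/n$. Request $\lceil\Lambda/\theta\rceil$ responses in which every query is uniform on $\cV$. Each shows a given cyclic window of $\ell+1$ consecutive $z_i$ with probability $\theta$. All $n$ windows appear except with probability at most $ne^{-\Lambda}=\delta$. Each window pairs a fingerprint with its successor. So the attacker can label the fingerprints by $\mathbb Z_n$, correctly up to one rotation.

\emph{Recovering the keys.} Put $M_0=(\sqrt{Q_+}+\sqrt{2\Lambda})^2$ and request $\lceil M_0/\theta\rceil$ more responses. In each, use $\ell$ uniform queries to identify the shift. Use each later token for the next query of the copy of Algorithm~\ref{alg:single} assigned to its position. The number of queries available to a given copy is binomial with mean $M\ge M_0$. By the Chernoff bound, it is less than $Q_+$ with probability at most
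\[
\exp\Bigl(-\frac{(M-Q_+)^2}{2M}\Bigr)\le\exp\Bigl(-\frac{(\sqrt M-\sqrt{Q_+})^2}{2}\Bigr)\le\frac\delta n .
\]
Thus all copies finish except with probability at most $\delta$. Multiplying the total number of responses by $m$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}(i)]
All our queries have dyadic entries. Almost surely every $\xi_i$ is irrational, so reversing a key changes no answer. We may thus assume that the $\xi_i$ are independent and uniform on $(0,\frac12)$.

Let $h_0$ and $h_1$ be the largest integer powers of two that are at most $1/(40n)$ and $\min\{\eps,1/(40n^2)\}$, respectively. Except with probability at most $2nh_0+2n^2h_1\le1/10$, all $\xi_i$ exceed $h_0$ and no two are within $h_1$. Assume this event. The attacker stops if it exceeds either query budget below, so the budgets hold in all cases.

A \emph{trial} takes an interval $I=(x,x+h]\subseteq(0,\frac12]$ with $h\le h_0$, and a set of three tokens. It orders them uniformly at random as $(a,b,c)$ and queries the masses $(x,h,1-x-h)$. The trial is a \emph{hit} if the answer is $b$.

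Under any key, the mass preceding $b$ is $0$, $x$, $1-x-h$ or $1-h$, according to which tokens precede it. The first case cannot select $b$ because $\xi_i>h$. The last two cannot because $\xi_i<\frac12$. Hence $\kappa_i$ selects $b$ exactly when $\xi_i\in I$ and $\pi_i$ orders the triple as $a,b,c$. The hit probability is therefore $|\{i:\xi_i\in I\}|/(6n)$.

\emph{Locating the numbers.} Put $M=40n+2n\log_2(1/h_1)$. To test an interval, run $\lceil6n\ln(10M)\rceil$ trials and keep it if any is a hit. An interval containing no $\xi_i$ is never kept. Any other is lost with probability at most $1/(10M)$. Test the fewer than $40n$ dyadic intervals of length $h_0$ in $(0,\frac12]$. Then repeatedly test both halves of each kept interval, down to length $h_1$. At most $n$ intervals are kept at each level, so there are at most $M$ tests. Except with probability at most $1/10$, we obtain $n$ intervals that each contain exactly one $\xi_i$. This costs $O(n^2\log^2(n/\eps))$ queries.

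\emph{Sorting.} To compare two tokens under $\pi_i$, add any third token and repeat trials on the interval of $\xi_i$ until a hit occurs. The hit reveals their order without error, after $6n$ trials on average. Merge sort for all keys thus takes at most $6n^2N\lceil\log_2N\rceil$ trials in expectation. By Markov's inequality, ten times this budget suffices except with probability at most $1/10$. The total failure probability is at most $3/10$.
\end{proof}

The lower bound averages over neighbouring instances, in the spirit of Assouad's lemma and the classical adversary method of \cite{aaronson}. We measure progress by triangular discrimination, which behaves well when a token is impossible under one of the two instances.

\begin{proof}[Proof of Theorem~\ref{thm:short}(ii)]
By averaging, we may take the attacker to be deterministic, with $T$ queries. Let $K$ be the random key table and $P_K$ the law of the transcript given $K$.

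Fix a key index $i$ and $1\le j\le\lfloor N/2\rfloor$. Obtain $K'$ from $K$ by swapping $\pi_i(2j-1)$ and $\pi_i(2j)$. The map $K\mapsto K'$ is a measure-preserving involution. Since $N\ge3$, the new permutation is neither $\pi_i$ nor its reverse, so no estimate is correct for both tables. It follows that
\[
\mathbb E\,\mathrm{TV}(P_K,P_{K'})\ge\tfrac23+\tfrac23-1=\tfrac13 .
\]
For a transcript $\mathbf y$ of length $t$, write $a=P_K(\mathbf y)$ and $b=P_{K'}(\mathbf y)$. Define $\Phi_t=\sum_{\mathbf y}ab/(a+b)$, with $0/0=0$. Then $\Phi_0=\frac12$, and by Cauchy--Schwarz,
\[
\Phi_0-\Phi_T=\frac14\sum_{\mathbf y}\frac{(a-b)^2}{a+b}\ge\frac12\mathrm{TV}(P_K,P_{K'})^2 .
\]
Jensen's inequality gives
\begin{equation}\label{eq:progress}
\mathbb E[\Phi_0-\Phi_T]\ge\tfrac1{18}.
\end{equation}

Next we bound the decrease in one step. Take a transcript with $a,b>0$, as the others contribute nothing. Let $f,g$ be the laws of the next token under $K,K'$, and put $\alpha=a/(a+b)$ and $\beta=1-\alpha$. The identity
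\[
\beta f_v+\alpha g_v-\frac{f_vg_v}{\alpha f_v+\beta g_v}=\frac{\alpha\beta(f_v-g_v)^2}{\alpha f_v+\beta g_v}
\]
shows that this transcript contributes to $\Phi_t-\Phi_{t+1}$ the amount
\[
\frac{ab}{a+b}\sum_v\frac{\alpha\beta(f_v-g_v)^2}{\alpha f_v+\beta g_v}
\le a\sum_{v:f_v>g_v}\frac{(f_v-g_v)^2}{f_v}+b\sum_{v:g_v>f_v}\frac{(f_v-g_v)^2}{g_v}.
\]
The involution exchanges the two terms on the right. Hence
\begin{equation}\label{eq:step}
\mathbb E[\Phi_t-\Phi_{t+1}]\le2\,\mathbb E_K\,\mathbb E_{\mathbf y\sim P_K}\sum_{v:f_v>g_v}\frac{(f_v-g_v)^2}{f_v}.
\end{equation}

Fix $K$ and $\mathbf y$, which fixes the next query. Let $c_i$ be the number of keys of $K$ that give the same answer to it as $\kappa_i$. The inner sum in \eqref{eq:step} is $1/(nc_i)$ if the swap changes the answer of $\kappa_i$, and zero otherwise. A change requires that answer to be one of the swapped tokens, so for each $i$ it occurs for at most one $j$. Moreover, $\sum_i1/c_i$ is the number of distinct answers, which is at most $\min\{s,n\}$. Summing \eqref{eq:step} over $i,j,t$ and using \eqref{eq:progress}, we obtain
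\[
\frac{n\lfloor N/2\rfloor}{18}\le\frac{2T\min\{s,n\}}{n}.\qedhere
\]
\end{proof}

\end{document}
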